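# How Accurately Can Sharp Features Register Two Curves?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Two noisy records of one unknown curve differ by an unknown smooth time transformation. We find, up to logarithmic factors, the minimax rate for estimating this transformation in terms of its smoothness and of the height and spacing of the sharp features of the curve. The rate has three regimes and can be faster than $n^{-1/2}$, or even $n^{-1}$. In one regime it is driven by features too narrow to be detected individually. A single polynomial-time procedure attains the rate without knowledge of the features, the smoothness, the sampling densities or the error distributions. We also obtain confidence bands that are valid for every bounded curve, and the threshold at which features become too sparse to guarantee a rate.

## 1. Introduction

When one phenomenon is recorded twice against imperfect clocks, the records have to be aligned, or registered, before they can be combined. Bhaumik, Srivastava and Sengupta (2015) studied this problem for two long records with many sharp peaks and valleys. Their example was atmospheric carbon dioxide in the Vostok and EPICA ice cores. They observed that such features can be regarded either as a help or as a hindrance. A steep rise reacts strongly to a small error in timing. But the curve is unknown, a narrow feature is hard to learn from noisy data, and either record may miss it altogether.

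Much of the literature works with smoothed curves. Examples are continuous monotone registration (Ramsay and Li, 1998) and dynamic time warping, for which Wang and Gasser (1997) proved asymptotic normality for smooth curves. Other methods match landmarks, which are chosen by hand (Kneip and Gasser, 1992) or detected automatically (Bigot, 2006). Bhaumik et al. (2015, 2017) proposed a kernel measure of alignment that uses sharp features without identifying them, and proved that its maximizer is consistent. They gave no rate, so the gain from the features was left unquantified.

More is known when the transformation is a shift. For an unknown smooth curve the rate is $n^{-1/2}$ (Härdle and Marron, 1990; Gamboa et al., 2007). Arias-Castro and Zheng (2020) obtained faster rates for a known non-smooth template, and suggested that $n^{-1/2}$ is also suboptimal for an unknown discontinuous one. Following Hoffmann et al. (2013), Koike (2016) found the rate $n^{-3/4}$ for a small lag between two correlated Brownian motions observed with noise of fixed variance. We know of no corresponding minimax result when the transformation is nonparametric and the curve is both unknown and non-smooth.

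This paper gives such a result. Suppose that the transformation has smoothness $\beta\ge2$. Suppose also that, for every small $w$, the curve has a rise or fall of width $w$ and height at least $w^H$ about once in every $w^D$ units of time. If $D\beta>1$, the minimax error from $n$ observations is $n^{-r}$ up to logarithms, where $r=\max(r_1,r_2,r_3)$ and

$$
r_1=\frac{D\beta}{2D\beta+2H-1},\qquad
r_2=\frac{(2+D)\beta}{(2H+1)(2\beta+1)},\qquad
r_3=\frac{2\beta}{1+\beta(3+4H-2D)}. \tag{1}
$$

Away from these features the curve may be very irregular, and this does not lower the exponent. If $D\beta\le1$, the features alone guarantee no polynomial rate.

Section 2 describes the model and the procedure. Section 3 states the results on coverage and the upper and lower bounds. Section 4 has concluding remarks, and the proofs are in the Appendix.

## 2. Model and Methodology

We observe

$$
Y_i=m(t_i)+\epsilon_i\quad(i\le n_1),\qquad Y'_j=m(g_0(s_j))+\epsilon'_j\quad(j\le n_2),
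$$

together with the times $t_i,s_j\in[0,1]$. Put $n=n_1+n_2$ and $\ell=\log n$. We write $\|\cdot\|$ for the supremum norm, and call integer powers of 2 dyadic.

Fix $L>1$ and an integer $\bar\beta\ge2$. For $2\le\beta\le\bar\beta$, let $p=\lceil\beta\rceil-1$. The class $\mathbb G_\beta$ consists of the increasing bijections $g$ of $[0,1]$ such that $g'\ge1/L$, the derivatives of orders up to $p$ are bounded by $L$, and $|g^{(p)}(s)-g^{(p)}(s')|\le L|s-s'|^{\beta-p}$. These classes shrink as $\beta$ grows. The procedure uses constants $C_0,c_0,c_1,b_0$ that depend only on $L$ and $\bar\beta$ and are determined in the Appendix. Put $\kappa=2^{-\bar\beta-2}$ and $C_1=2C_0+1$.

Split each data set, by index, into $\lceil4\ell\rceil$ batches of nearly equal size. Cut $[0,1]$ into $\lfloor n/\ell^3\rfloor$ equal bins. Within a batch, give an observation the weight $\omega_i$ equal to the bin length divided by the number of that batch's observations in its bin. The batch sum

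$$\hat I(F)=\sum_i\omega_iY_iF(t_i)$$

estimates $\int Fm$. For the second data set, the analogous sum estimates $\int F\,(m\circ g_0)$. Each stage of the procedure takes three unused batches. Two come from the first data set and give $\hat I_0$ and $\hat I_1$. The third comes from the second and gives $\hat I_2$. We measure the misalignment of a candidate $g$ in the direction $\phi$ by

$$T(\phi,g)=\hat I_1(\phi)-\hat I_2\big((\phi\circ g)\,g'\big).$$

When $g=g_0$, the two terms estimate the same number, whatever $m$ may be. The direction $\phi$ will be learnt from $\hat I_0$. Let $K$ be the probability density proportional to $\exp\{-1/(1-x^2)\}$ on $(-1,1)$, and let $K_h(x)=K(x/h)/h$.

Steps 0–3 below are run for a given $\beta$. They proceed from coarse to fine and compare residuals with slopes, an idea that goes back to Lucas and Kanade (1981).

**Step 0 (start).** Let $k=\lceil\sqrt\ell\,\rceil$. Consider the linear splines from $[0,1]$ onto itself with knots $i/k$, knot values in $k^{-2}\mathbb Z$ and slopes in $[1/(2L),2L]$. Retain those with $\max_{i\le k}|T(1_{[0,i/k]},g)|\le k^{-1/2}$. Let $\zeta$ be $k^{-1/2}$ plus the diameter of the retained set in $\|\cdot\|$, and let $b$ be the smallest dyadic number with $b^\beta\ge\zeta$. If nothing is retained or $b>b_0$, return the identity with radius 1. Otherwise, let $y_i$ be the values of one retained spline at the nodes $x_i=(i-\frac12)b$, $1\le i\le1/b$.

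**Step 1 (interpolation).** Put $\delta=b^\beta$ and $g=\sum_j\chi_jP_j$. Here the $\chi_j$ are the cubic B-splines with knots $b\mathbb Z$. The polynomial $P_j$ has degree less than $\bar\beta$ and interpolates the $y_i$ at the $\bar\beta$ nodes nearest to the centre of $\chi_j$. If $n^2b\delta<1$, stop.

**Step 2 (tests).** For each node $x$ of the next grid, which has spacing $b/2$, let $J$ be the interval of length $c_0b$ centred at $g(x)$. The trial values are the $y\in g(x)+\kappa\delta\mathbb Z$ with $|y-g(x)|\le(C_0+1)\delta$. Put $g^y=g+y-g(x)$. A test is a pair $(\phi,\Theta)$. We declare $y$ *too high* if $T(\phi,g^y)>\Theta$ for some test, and *too low* if $T(\phi,g^y)<-\Theta$ for some test. Call $h$ admissible if $C_1\delta\le h\le|J|/8$. There are two kinds of test.

*Landmark tests.* For each admissible dyadic $h$, compute the scaled slope and the local irregularity

$$
\hat d(u)=\hat I_0\big(hK_h'(u-\cdot)\big),\qquad
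\hat\rho(u)=\frac1h\sup_{0\le z\le1}\Big|\hat I_0\big(1_{[u-2h,\,u-2h+4hz]}-z1_{[u-2h,\,u+2h]}\big)\Big|.
$$

For each dyadic $\tau\in[\ell^2/\sqrt{nh},1]$, accept the points $u\in J\cap h\ell^{-5}\mathbb Z$ at which

$$|\hat d(u)|\ge\tau,\qquad(\delta/h+h/b)\,\hat\rho(u)\le c_1|\hat d(u)|. \tag{2}$$

Take a maximal set $u_1,\dots,u_N$ of accepted points at mutual distances at least $2h$, and use

$$\phi(t)=\sum_{i=1}^N\operatorname{sign}(\hat d(u_i))K_h(t-u_i),\qquad\Theta=\ell^2\sqrt{N/(nh)}.$$

*Collective test.* If $h=\delta\ell^4$ is admissible, use

$$\phi(t)=\hat I_0\big(1_J(\cdot)\,h(K_h*K_h)'(t-\cdot)\big),\qquad\Theta=\ell^8\big(h+n^{-1}\sqrt{b/h}\big).$$

This test selects no features. Like the criterion of Bhaumik et al. (2015), it involves a kernel sum over the pairs with $t_i$ close to $g^y(s_j)$. Its bandwidth may be smaller than $1/n$.

**Step 3 (refinement).** Suppose that every node has a trial value $y$ declared too low for which $y+3\kappa\delta$ is declared too high. Then adopt one such $y$ at each node, halve $b$ and return to Step 1. Otherwise stop. On stopping in Step 1 or 3, return the centre $\hat g_\beta=g$ and the radius $\hat\delta_\beta=C_0\delta$.

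To remove the dependence on $\beta$ we use the rule of Lepski (1990). Run Steps 0–3 for each index in the grid $\{2,2+1/\ell,2+2/\ell,\dots\}\cap[2,\bar\beta]$. Take the longest initial segment of the grid on which $\|\hat g_{\beta'}-\hat g_{\beta''}\|\le\hat\delta_{\beta'}+\hat\delta_{\beta''}$ for all pairs. The estimator $\hat g_n$ is the centre with the smallest radius in that segment.

Step 0 examines $n^{o(1)}$ splines, and each run has $O(\ell)$ stages with $O(n^{2/3})$ nodes. The procedure therefore needs polynomially many arithmetic operations, kernel evaluations and maximizations of polynomials of bounded degree.

## 3. Rates of convergence

The constant $M$ in the following assumptions is not known to the procedure.

**Assumption 1.** The times and errors are mutually independent. The $t_i$ and $s_j$ have densities $f_1$ and $f_2$ on $[0,1]$, which are $M$-Lipschitz and at least $1/M$. Every error $\epsilon$ has mean zero and $E\exp(|\epsilon|/M)\le2$. Also, $\min(n_1,n_2)\ge n/M$.

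**Assumption 2.** The function $m$ is measurable with $\|m\|\le M$, and $g_0\in\mathbb G_\beta$.

The first result needs no further condition on $m$, not even that it identifies $g_0$.

**Theorem 3.1.** *Under Assumptions 1 and 2, for $n\ge n_0(M,L,\bar\beta)$, with probability at least $1-1/n$,*

$$\|\hat g_\beta-g_0\|\le\hat\delta_\beta,\qquad\text{and}\qquad\|\hat g_n-g_0\|\le3\hat\delta_{\beta'}\ \text{ for every grid value }\beta'\le\beta.$$

The width of this band depends on the features of $m$. Put $\lambda_w=\log^2(1/w)$. An interval of length $w$ is an *edge of width $w$ and height $A>0$* if the averages of $m$ over its two halves differ by $A$, and the oscillation $\sup m-\inf m$ over it is at most $\lambda_wA$. The flank of a peak is a typical example. Fix $0<\alpha<H<1$, $0<D\le1$ and $0<w_0\le1/4$.

**Assumption 3.** The function $m$ belongs to the class $\mathcal M(H,D)$ defined by two conditions.

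(a) For every dyadic $w\le w_0$, every subinterval of $[0,1]$ of length $w^D\lambda_w$ contains an edge of width $w$ and height at least $w^H$.

(b) $\|m\|\le M$ and $|m(t)-m(t')|\le M|t-t'|^\alpha$ for all $t,t'$.

A smaller $H$ means sharper features, and a larger $D$ means more of them. The two parameters resemble those of lacunary wavelet series (Jaffard, 2000). The exponent $\alpha$ may be arbitrarily small. In the upper bound it serves only to make Step 0 uniformly consistent.

**Theorem 3.2.** *Let $D\beta>1$ and let $r$ be given by (1). There are constants $B$ and $n_0$ such that, in every model satisfying Assumptions 1–3 with $n\ge n_0$, with probability at least $1-1/n$,*

$$\hat\delta_\beta\le n^{-r}\log^Bn\qquad\text{and}\qquad\|\hat g_n-g_0\|\le n^{-r}\log^Bn.$$

The exponent cannot be improved, even at a single point and with all the parameters known. In the next two theorems $w_0$ is fixed and sufficiently small, $s_0\in(0,1)$ is arbitrary, and the infimum is over all estimators.

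**Theorem 3.3.** *Let $D\beta>1$, and let Assumption 1 hold with given densities and $N(0,\sigma^2)$ errors, $\sigma>0$. There is a constant $B$ such that, for large $n$,*

$$\inf_{\tilde g}\ \sup_{m\in\mathcal M(H,D),\,g_0\in\mathbb G_\beta}P\big\{|\tilde g(s_0)-g_0(s_0)|\ge n^{-r}\log^{-B}n\big\}\ge\tfrac13.$$

The condition $D\beta>1$ is also sharp. Without it, no positive exponent holds for all $\alpha$.

**Theorem 3.4.** *Let $D\beta\le1$, and let Assumption 1 hold with any given error laws, possibly degenerate at zero. There is $c>0$ such that, for large $n$,*

$$\inf_{\tilde g}\ \sup_{m\in\mathcal M(H,D),\,g_0\in\mathbb G_\beta}P\big\{|\tilde g(s_0)-g_0(s_0)|\ge c\,n^{-4\alpha\beta/H}\big\}\ge\tfrac13.$$

The three exponents correspond to three sources of information. A timing error of size $\delta$ can be confined to a window of length $\delta^{1/\beta}$. An edge of width $w$ and height $w^H$ stands out from the noise when $w$ exceeds $w_*=n^{-1/(2H+1)}$.

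- The exponent $r_1$ comes from the widest edges that the window must contain. It is the largest of the three when $2H\ge1+D$.
- The exponent $r_2$ comes from the edges of width about $w_*$, which are barely visible.
- The exponent $r_3$ comes from the combined effect of edges much narrower than $w_*$. For $D=1$, it is strictly the largest exactly when $H<1/4$. The same elbow occurs in estimating quadratic functionals (Bickel and Ritov, 1988).

In the third regime the invisible edges are indispensable. If Assumption 3(a) is imposed only for $w\ge w_*$, the minimax exponent is $\max(r_1,r_2)$. This follows from the same proofs, by omitting the collective case for Theorem 3.2 and the narrow pulses for Theorem 3.3.

The table gives one example of each regime for $\beta=2$, that is, for transformations of bounded curvature. For comparison, $r$ tends to the usual nonparametric exponent $2/5$ as $(H,D)\to(1,1)$.

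| $H$ | $D$ | $r_1$ | $r_2$ | $r_3$ |
|---|---|---|---|---|
| 0.9 | 0.6 | **0.375** | 0.371 | 0.339 |
| 0.5 | 1 | 0.500 | **0.600** | 0.571 |
| 0.1 | 1 | 0.625 | 1.000 | **1.053** |

The middle row covers almost every Brownian path, with $M$ and $w_0$ depending on the path. Indeed, disjoint intervals of length $w$ are independently edges of height at least $w^{1/2}$ with probability bounded away from zero, and the Borel–Cantelli lemma applies. For general $\beta$ the exponent in this row is $3\beta/(4\beta+2)$, which tends to Koike's $3/4$ as $\beta\to\infty$. In the last row, the whole transformation is recovered more finely than the mean spacing of the observations.

## 4. Discussion

At a fixed noise level, sharp features help registration by a power of the sample size, provided that they are frequent enough to resolve the transformation. They need not be identified in advance. Except for very sharp and frequent features, automatically detected landmarks suffice. In the remaining regime, matching pairs of observations in the manner of Bhaumik et al. (2015) recovers information that the visible features do not carry.

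The results have some limitations. The upper and lower bounds differ by logarithmic factors. The transformation fixes both endpoints and has smoothness at least 2, and $L$ and $\bar\beta$ are known. The band, unlike the estimator, needs a value of $\beta$, although $\beta=2$ is always valid. The thresholds were chosen for the proofs and would be conservative at the sample sizes of present ice cores. We have made no numerical study, and have not determined the rate of the original kernel-matching estimator.

## Appendix: Proofs of the theoretical results

Throughout, $n$ is large. The positive constants $c,C$ may change from line to line, but do not depend on $n$, $m$, $g_0$ or the stage. Put $m_h=K_h*m$. Let $d=hm_h'$ and $\rho$ be the quantities obtained from $\hat d$ and $\hat\rho$ on replacing $\hat I_0(F)$ by $\int Fm$.

**Proof of Theorem 3.1.** Lemma A.1, proved below, will be applied to fewer than $n^3$ functions over all the runs, each determined without the batch to which it is applied. We work on the event that all these bounds hold, which has probability at least $1-1/n$. We show by induction that, on every entry to Step 1,

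$$\max_i|y_i-g_0(x_i)|\le\delta. \tag{3}$$

Interpolating and rounding $g_0$ gives a spline $\tilde g$ of Step 0 with $\|\tilde g-g_0\|+\|\tilde g'-g_0'\|\le C/k$. Up to $O(\ell/\sqrt n)$, the statistic $T(1_{[0,z]},\tilde g)$ equals

$$\int_0^zm-\int_0^{\tilde g^{-1}(z)}(m\circ g_0)\,\tilde g'=\int_0^zm-\int_0^{g_0(\tilde g^{-1}(z))}m+O(1/k)=O(1/k).$$

So $\tilde g$ is retained, and every retained spline is within $\zeta$ of $g_0$. This starts the induction.

Suppose that (3) holds. Let $Q$ be the Taylor polynomial of $g_0$ of degree $p$ at one of the nodes used for $P_j$. Then $P_j-Q=O(\delta)$ at $\bar\beta$ nodes with spacing $b$. By Lagrange's formula, $(P_j-Q)^{(i)}=O(\delta b^{-i})$ on the support of $\chi_j$. The same bound holds for $Q-g_0$ when $i\le2$. Since $\sum\chi_j=1$, there is $C_0=C_0(L,\bar\beta)$ with

$$\|(g-g_0)^{(i)}\|\le C_0\delta b^{-i},\qquad i=0,1,2. \tag{4}$$

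Second derivatives are understood almost everywhere.

By Lemma A.3 below, no $y\ge g_0(x)+\kappa\delta$ is declared too low, and no $y\le g_0(x)-\kappa\delta$ is declared too high. A value adopted in Step 3 therefore satisfies $|y-g_0(x)|\le4\kappa\delta\le(b/2)^\beta$. This completes the induction, and (4) gives the first assertion.

Since the classes are nested, the bands for all grid values $\beta'\le\beta$ contain $g_0$. These values thus lie in the selected segment, and $\|\hat g_n-\hat g_{\beta'}\|\le2\hat\delta_{\beta'}$. The second assertion follows. $\square$

**Lemma A.1.** *Let $Z(F)=\hat I(F)-\int Fm$, with $m\circ g_0$ in place of $m$ for the second data set. Condition on the bins in which the observations fall. Outside a set of configurations of probability at most $n^{-10}$, for each bounded $F$, with conditional probability at least $1-n^{-10}$,*

$$|Z(F)|\le C\big(\ell\|F\|_2/\sqrt n+\ell^2\|F\|/n\big). \tag{5}$$

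*Let $\hat I^*$ denote $\hat I$ with $|Y_i|$ in place of $Y_i$. With conditional probability at least $1-n^{-7}$, all intervals $U\subset[0,1]$ and all batches satisfy*

$$|Z(1_U)|\le C\big(\ell\sqrt{|U|/n}+\ell^2/n\big),\qquad\hat I^*(1_U)\le C\big(|U|+\ell^2/n\big). \tag{6}$$

**Proof.** Each expected bin count in a batch is at least $c\ell^2$. By Chernoff's bound, with probability at least $1-n^{-10}$ all counts are at least half their expectations, and then $\omega_i\le C\ell/n$.

Given the bins, the observations are independent. The density of each time is uniform on its bin up to a factor $1+O(\ell^3/n)$. Hence the bias of $\hat I(F)$ is at most $C\|F\|_1\ell^3/n$. The summands satisfy Bernstein's moment condition with total variance parameter $C\ell\|F\|_2^2/n$ and scale $C\ell\|F\|/n$. Bernstein's inequality gives (5).

The same argument applies to $\hat I^*$, whose conditional mean is at most $C\|F\|_1$. Apply both bounds to the intervals with endpoints in $n^{-1}\mathbb Z$. A general interval differs from one of these within two cells of length $1/n$, on which $\hat I^*\le C\ell^2/n$. This gives (6). $\square$

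Integration by parts in (6) shows that, simultaneously for all $F$ supported in an interval of length $4h$ and having total variation $O(1/h)$,

$$|Z(F)|\le C\ell/\sqrt{nh}\qquad\text{whenever }nh\ge\ell^2. \tag{7}$$

For the next two lemmas, assume (4), and fix a node $x$ and a trial value $y$. Put $v(t)=g^y(g_0^{-1}(t))-t$. Then

$$\|v\|\le C_1\delta,\qquad\|v'\|\le C\delta/b,\qquad\|v''\|\le C\delta/b^2,\qquad v(g_0(x))=y-g_0(x), \tag{8}$$

with $C$ depending only on $L$ and $\bar\beta$. Let $2J$ be the interval concentric with $J$ and twice as long. The point $g_0(x)$ is at least $b/(4L)$ from the ends of $[0,1]$, and $\delta\le b^2$. We may therefore choose $c_0$, and then $b_0\le1/\bar\beta$, so small that

$$2J\subset[0,1],\qquad0<g'\le2L,\qquad|v-\{y-g_0(x)\}|\le\kappa\delta/2\ \text{ on }2J. \tag{9}$$

The quantity estimated by $T(K_h(\cdot-u),g^y)$ is

$$\Delta(u)=\int\big\{K_h(t-u)-K_h(t+v(t)-u)(1+v'(t))\big\}\,m(t)\,dt.$$

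**Lemma A.2.** *If $h$ is admissible and $U=[u-2h,u+2h]\subset[0,1]$, then for some $C_2=C_2(L,\bar\beta)$,*

$$|\Delta(u)-v(u)d(u)/h|\le C_2\frac\delta h\Big(\frac\delta h+\frac hb\Big)\rho(u), \tag{10}$$

$$\Delta(u)=m_h(u)-m_h(u-v(u))+O(\delta/b). \tag{11}$$

**Proof.** The left side of (10) equals $|\int Rm|$, where

$$R(t)=K_h(t+v(t)-u)(1+v'(t))-K_h(t-u)-v(u)K_h'(t-u).$$

This function is Lipschitz, vanishes outside $U$ and has integral zero. Differentiating it and using Taylor's formula and (8) gives

$$\|R'\|\le C\Big(\frac{\delta^2}{h^4}+\frac\delta{bh^2}+\frac\delta{b^2h}\Big)\le\frac C{h^2}\,\frac\delta h\Big(\frac\delta h+\frac hb\Big).$$

Subtract from $m$ its average on $U$ and integrate by parts. We get $|\int Rm|\le4h\|R'\|\cdot h\rho(u)$, which proves (10).

For (11), replace $v(t)$ by $v(u)$ and $v'(t)$ by 0 in the definition of $\Delta$. This changes the integrand by $O(\delta/(bh))$ on $U$. $\square$

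**Lemma A.3.** *Let $c_1=\kappa/(8C_2)$, and suppose that (4)–(7) hold and $y\ge g_0(x)+\kappa\delta$. Then each landmark test satisfies*

$$T(\phi,g^y)\ge N\kappa\delta\tau/(8h)-\Theta. \tag{12}$$

*With $e=h\{K_h*(m1_J)\}'$ and $\mathcal E=\|e\|_2^2$, the collective test satisfies*

$$T(\phi,g^y)\ge\kappa\mathcal E/(5\ell^4)-\Theta. \tag{13}$$

*If $y\le g_0(x)-\kappa\delta$, the same bounds hold for $-T$.*

**Proof.** The two cases are symmetric, so by (9) we may assume that $v\ge\kappa\delta/2$ on $2J$. Also by (9), the $L^2$ and supremum norms of $(\phi\circ g^y)g'$ are at most $C$ times those of $\phi$.

*Landmark tests.* Here $nh\ge\ell^4$, and (7) gives

$$|\hat d-d|+|\hat\rho-\rho|\le C\tau/\ell. \tag{14}$$

At an accepted point, therefore, $d$ has the sign of $\hat d$, $|d|\ge\tau/2$, and $(\delta/h+h/b)\rho\le2c_1|d|$. By (10),

$$\operatorname{sign}(\hat d)\,\Delta\ge\frac{\kappa\delta|d|}{4h}\ge\frac{\kappa\delta\tau}{8h}.$$

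The kernels in $\phi$ do not overlap, so $\|\phi\|_2^2\le CN/h$ and $\|\phi\|\le C/h$. By (5), the error in $T$ is at most $C\ell\sqrt{N/(nh)}\le\Theta$. This proves (12).

*Collective test: the main term.* Now $\delta/h=\ell^{-4}$. The condition $n^2b\delta\ge1$ gives $b\ge n^{-2/3}$ and $n^2bh\ge1$. Let $J^+$ be the $h$-neighbourhood of $J$, which contains the support of $e$.

The Fourier transform of $K$ is $O(\exp(-c|\xi|^{1/2}))$. Splitting Plancherel's integral at $|h\xi|=\ell^3$ gives

$$h\|e'\|_2\le\ell^3\sqrt{\mathcal E}+1/n\le\ell^3\sqrt{\mathcal E}+\sqrt h.$$

If $u\in J$ is farther than $2h$ from the ends of $J$, then (11) and Taylor's formula give

$$|\Delta(u)-v(u)e(u)/h|\le\frac{C\delta}h\int_{|z|\le C_1\delta}|e'(u+z)|\,dz+\frac{C\delta}b.$$

The rest of $J^+$ has measure $6h$, and there both $\Delta$ and $ve/h$ are $O(\delta/h)$. By Minkowski's inequality,

$$\|\Delta-ve/h\|_{L^2(J^+)}\le C\ell^{-4}\big(\sqrt{\mathcal E}/\ell+\sqrt h\big). \tag{15}$$

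Consequently,

$$\int e\Delta\ge\ell^{-4}\big(\kappa\mathcal E/2-C\mathcal E/\ell-C\sqrt{\mathcal Eh}\big)\ge\ell^{-4}(\kappa\mathcal E/4-Ch). \tag{16}$$

*Collective test: the errors.* Put $\hat e(u)=\hat I_0(1_JhK_h'(u-\cdot))$. Then $\phi=K_h*\hat e$, and $T$ estimates $\int\hat e\Delta$. The difference $\int(\hat e-e)\Delta$ is $Z(F)$ for the batch $\hat I_0$, where

$$F(t)=1_J(t)\int_{J^+}hK_h'(u-t)\Delta(u)\,du.$$

This function does not depend on that batch. By (15), $\|F\|_2^2\le C(\mathcal E+h)$, and clearly $\|F\|\le C$.

Next, (6) gives $\|\hat e\|\le C\{1+\ell^2/(nh)\}$ and $\|\hat e\|_1\le Cb$. Moreover,

$$\|\hat e\|_2^2\le C\{\mathcal E+\ell^2b/(nh)\}.$$

This follows from (7) if $nh\ge\ell^2$, and from $\|\hat e\|_2^2\le\|\hat e\|\,\|\hat e\|_1$ otherwise. The bounds for $\hat e$ also hold for $\phi$. Applying (5) to the three batches, and using $h\le b$ and $n^2bh\ge1$, we obtain

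$$\Big|T-\int e\Delta\Big|\le C\ell\sqrt{\frac{\mathcal E+h}n}+\frac{C\ell^4}n\sqrt{\frac bh}\le\frac{\mathcal E+h}{\ell^5}+\frac{C\ell^7}n\sqrt{\frac bh}.$$

Together with (16), this proves (13). $\square$

**Proof of Theorem 3.2.** We work on the same event as before.

*The starting value.* Every spline $g$ retained in Step 0 satisfies

$$\sup_z\Big|\int_0^z(m-m\circ g_0\circ g^{-1})\Big|\le2k^{-1/2}.$$

We claim that $\zeta\to0$ uniformly. If not, the Arzelà–Ascoli theorem gives a uniform limit $m$ of members of $\mathcal M(H,D)$ and an increasing homeomorphism $\gamma$ of $[0,1]$, other than the identity, with $m\circ\gamma=m$. On a component of $\{t:\gamma(t)\ne t\}$, all forward orbits of $\gamma$ converge to the same endpoint. By continuity, $m$ is constant on that component. But $m$ oscillates by at least $w^H$ on each interval of length $w^D\lambda_w$, a contradiction.

Thus $\delta=o(1)$ at every stage. We show that the procedure does not stop while $\delta\ge\ell^Bn^{-r}$, for a large constant $B$. In this range $n^2b\delta\ge1$, because $r_i(1+1/\beta)<2$ for each $i$.

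It suffices to find, at each node, a test for which the right side of (12) or (13) exceeds $\Theta$. The largest trial value $y\le g_0(x)-\kappa\delta$ is then declared too low, and $y+3\kappa\delta$ is declared too high.

*The landmark case.* Suppose that $\delta\ge\ell^Bn^{-r_i}$ with $i=1$ or 2. Put

$$\theta_1=\frac1{D\beta},\qquad\theta_2=\frac{2\beta+1}{(2+D)\beta}.$$

Direct calculation from $D\beta>1$ gives $\theta_1<\theta_2<1$ and

$$2+1/\beta+\theta_i(2H-1-D)=1/r_i,\qquad\theta_i(2H+1)\le1/r_i.$$

Choose a dyadic $w$ within a factor 2 of $\delta^{\theta_i}\log^{-3/D}(1/\delta)$, and write $\lambda=\lambda_w$, so that $\lambda\le C\ell^2$. For $B$ large enough, the preceding relations give

$$nb\delta^2w^{2H-1-D}\ge\ell^9,\qquad nw^{2H+1}\ge\ell^{11}. \tag{17}$$

Let $h$ and $\tau$ be the largest dyadic numbers not exceeding $w/(64\lambda)$ and $w^H/(600\lambda)$ respectively. Since $\theta_1\le\theta_i<1$, we have $w^D\lambda=o(b)$ and $(\delta/h+h/b)\lambda^2=o(1)$. So $h$ is admissible. By (17), $\tau\ge\ell^2/\sqrt{nh}$.

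The window $J$ contains at least $cb/(w^D\lambda)$ non-overlapping edges of width $w$ and height at least $w^H$. Take one of them, of height $A$. By Lemma A.4 below, it contains a point at least $3h$ from its ends where $|d|\ge hA/(2w)\ge A/(256\lambda)$. At the nearest point of $h\ell^{-5}\mathbb Z$, the value of $d$ differs from this by $O(\lambda A\ell^{-5})=o(A/\lambda)$. By (14), at that grid point

$$|\hat d|\ge A/(400\lambda),\qquad\hat\rho\le5\lambda A.$$

The point therefore satisfies (2). Points obtained from different edges are at least $4h$ apart, so maximality gives $N\ge cb/(w^D\lambda)$. Hence, by (17),

$$\Big(\frac{N\delta\tau}{h\Theta}\Big)^2=\frac{Nn\delta^2\tau^2}{h\ell^4}\ge\frac{c\,nb\delta^2w^{2H-1-D}}{\lambda^2\ell^4}\ge c\ell.$$

So the right side of (12) exceeds $\Theta$.

*The collective case.* It remains to treat $r_3>\max(r_1,r_2)$ and $\ell^Bn^{-r_3}\le\delta\le\ell^Bn^{-r_2}$. Put $q=2H+1-D>0$. Then

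$$\frac2{r_3}=\frac1\beta+1+2q,\qquad\frac2{r_3}-\frac2{r_2}=\theta_2(1-D)+(1-\theta_2)(2q-1).$$

The second identity forces $q<1/2$.

Let $h=\delta\ell^4$, which is admissible, and choose a dyadic $w$ within a factor 2 of $\delta\ell^7$. Then $h\le w/(64\lambda_w)$ and $w^D\lambda_w=o(b)$. For each edge $I\subset J$ of width $w$ and height at least $w^H$, we have $e=d$ on the set $I^\circ$ of Lemma A.4. By that lemma and the Cauchy–Schwarz inequality, the edge contributes at least $h^2w^{2H}/(4w)$ to $\mathcal E$. Summing over non-overlapping edges gives $\mathcal E\ge cb\delta^q\ell^{-8}$.

The right side of (13) thus exceeds $\Theta$ if

$$b\delta^q\ge C\ell^{24}\delta\qquad\text{and}\qquad b\delta^q\ge C\ell^{20}n^{-1}\sqrt{b/\delta}.$$

The first inequality holds because $1/\beta+q<1$ and $\delta\le n^{-c}$. The second is $n\delta^{1/r_3}\ge C\ell^{20}$, which holds for large $B$.

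We conclude that $\hat\delta_\beta\le C_0\ell^Bn^{-r}$. The argument applies equally to the largest grid value $\beta'\le\beta$, since $D\beta'-1$ stays bounded away from zero. Its exponent differs from $r$ by $O(1/\ell)$. Theorem 3.1 completes the proof, after an increase in $B$. $\square$

**Lemma A.4.** *Let $I$ be an edge of width $w\le1/4$ and height $A$, let $\lambda=\lambda_w$, and let $h\le w/(64\lambda)$. Let $I^\circ$ consist of the points of $I$ at least $3h$ from its ends. Then $\int_{I^\circ}|d|\ge hA/2$. Within distance $h$ of $I^\circ$, we have $|d'|\le C\lambda A/h$ and $\rho\le4\lambda A$.*

**Proof.** The last two bounds follow from the definitions and the bound on the oscillation. For the first, subtract a constant so that $|m|\le\lambda A$ on $I$. Let $P$ be the left half of $I$ with length $3h$ removed at each end. The function $K_h*1_P$ lies in $[0,1]$ and differs from the indicator of the left half only on a subset of that half of measure at most $8h$. The same holds for the right half. Hence

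$$\Big|\int_P\{m_h(u+w/2)-m_h(u)\}\,du\Big|\ge\frac{Aw}2-16h\lambda A\ge\frac{Aw}4.$$

So $|m_h(u+w/2)-m_h(u)|\ge A/2$ for some $u\in P$. Finally, $[u,u+w/2]\subset I^\circ$ and $d=hm_h'$. $\square$

**Proof of Theorem 3.3.** We use a random sum of pulses, in the spirit of Cioczek-Georges and Mandelbrot (1995). Let $\psi(x)=\sin(2\pi x)1_{[0,1]}(x)$. For dyadic $w\le w_0$, let $\Pi_w$ be independent Poisson processes on $[-1,1]$ with intensities $w^{-D}$. Give their points independent symmetric signs $\xi_z$, and put

$$m=\sum_w m^{(w)},\qquad m^{(w)}(t)=w^H\sum_{z\in\Pi_w}\xi_z\,\psi\Big(\frac{t-z}w\Big).$$

*The prior concentrates on the class.* An interval of length $2w$ contains a Poisson number of points of $\Pi_w$ with mean at most 2. By the Poisson tail and a union bound, with probability tending to 1 as $w_0\to0$, no interval of length $w$ contains more than $\log(1/w)$ points of $\Pi_w$, for any $w$.

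On this event $m^{(w)}$ is bounded by $w^H\log(1/w)$ and has Lipschitz constant at most $2\pi w^{H-1}\log(1/w)$. Summing over the layers gives Assumption 3(b) for small $w_0$. It also shows that $m$ oscillates by at most $Cw^H\log(1/w)\le\lambda_ww^H$ on intervals of length $w$. Any such interval whose half-averages differ by at least $w^H$ is therefore an edge.

Fix $w$, condition on the other layers, and consider the sites $[3jw,(3j+1)w]$. They depend on disjoint parts of $\Pi_w$. With probability at least $cw^{1-D}$, exactly one pulse of width $w$ meets a given site, and it starts within $w/100$ of $3jw$. The half-averages of this pulse on the site differ by at least $(4/\pi-4\pi/100)w^H>w^H$. For at least one choice of its sign, the same is then true of $m$.

An interval of length $w^D\lambda_w$ contains at least $w^{D-1}\lambda_w/6$ consecutive sites, and these all fail with probability at most $e^{-c\lambda_w}$. Since $\sum_{w\le w_0}w^{-1}e^{-c\lambda_w}\to0$ as $w_0\to0$, we have $P\{m\in\mathcal M(H,D)\}\ge0.95$ for small $w_0$.

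*The two hypotheses.* Put $\delta=(n\ell^{B'})^{-r}$ and $b=\delta^{1/\beta}$, with $B'$ large. Let $g_1$ be the identity, and let

$$g_2(s)=s+c\delta K((s-s_0)/b).$$

For small $c$ both lie in $\mathbb G_\beta$. They agree outside $W=[s_0-b,s_0+b]$, which both map onto itself. With $w_*=n^{-1/(2H+1)}$, we have

$$n\delta^{1/r_i}\le\ell^{-B'}\quad(i=1,2,3),\qquad b\delta^2w_*^{-2-D}=\big(n\delta^{1/r_2}\big)^{(2+D)/(2H+1)}. \tag{18}$$

Write $m=m^++m^-$, where $m^+$ contains the layers with $w\ge w_*$. Let $P_{ij}$ be the law of the data, averaged over the prior, when the first record has mean $m$ and the second has mean $m^+\circ g_i+m^-\circ g_j$. We bound the total variation distances from $P_{11}$ to $P_{21}$ and from $P_{21}$ to $P_{22}$.

*Wide pulses.* Given $m$ and the times, $P_{11}$ and $P_{21}$ are Gaussian. Their distance is at most $1/(2\sigma)$ times the Euclidean distance between their means. We have $\int\{\psi(x+a)-\psi(x)\}^2dx\le Ca^2$, and the signs make the layers orthogonal. So layer $w$ adds at most $Cnb\delta^2w^{2H-1-D}$ to the expected squared distance between the means.

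If $2H\le1+D$, the sum over $w\ge w_*$ is at most $C\ell b\delta^2w_*^{-2-D}$, which tends to zero by (18).

If $2H>1+D$, then $D<1$. Put $\bar w=(b\ell)^{1/D}$. The layers with $w\le\bar w$ contribute at most $\ell^Cn\delta^{1/r_1}$, which tends to zero. A wider pulse meets $W$ with probability at most

$$\sum_{\bar w<w\le w_0}(2b+w)w^{-D}\le C\big(1/\ell+w_0^{1-D}\big),$$

where $C$ depends only on $D$. In both cases $\mathrm{TV}(P_{11},P_{21})\le0.05$ for small $w_0$ and large $n$.

*Narrow pulses.* Condition on $m^+$ and the times, and subtract the contribution of $m^+$. Let $x=(t_1,\dots,t_{n_1},s_1,\dots,s_{n_2})$, and let $x'$ be the same vector with each $s_j$ replaced by $g_2(s_j)$. The vectors $m^{(w)}(x)/\sigma$ and $m^{(w)}(x')/\sigma$ are compound Poisson in $\mathbb R^n$. Their jump measures $\nu_w$ and $\nu_w'$ have equal mass when jumps of size zero are counted. We apply Lemma A.5 below.

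Odd moments of these measures vanish. For even $k$,

$$\int a_{i_1}\cdots a_{i_k}\,\nu_w(da)=\sigma^{-k}w^{kH-D}\int_{\mathbb R}\prod_{l=1}^k\psi\Big(\frac{x_{i_l}-z}w\Big)dz.$$

Replacing $x$ by $x'$ one factor at a time changes this by at most

$$Ck\sigma^{-k}w^{kH+1-D}\min(1,\delta/w).$$

By translation invariance, there is no change when all the indices are equal. A change therefore requires two distinct indices, one of which has $x_i\in W$. It also requires all $k$ points to lie within $w$ of each other in $x$ or in $x'$.

Let $S_w$ be the number of pairs $i\ne i'$ with $x_i\in W$ and $\min(|x_i-x_{i'}|,|x'_i-x'_{i'}|)\le w$. Then $ES_w\le Cn^2bw$. With probability $1-o(1)$, every interval of length $2w_*$ contains at most $N_*=Cnw_*$ coordinates of $x$ or of $x'$. On this event, at most $2k^2S_wN_*^{k-2}$ moments of order $k$ change, and $N_*w^{2H}\le C$ for $w<w_*$. Summing over $k$ gives, with $q=2H+1-D$,

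$$\|\nu_w-\nu_w'\|_*^2\le CS_ww^{2q}\min(1,\delta/w)^2\sum_{k\ge2}\frac{k^4C^{k-2}}{k!}.$$

The last series converges. Apply Lemma A.5 and the triangle inequality to finitely many layers, and then let their number increase. The passage to the limit is valid because the series for $m^-$ converges almost surely, so its Gaussian convolutions converge in total variation. Averaging over the times gives

$$\mathrm{TV}(P_{21},P_{22})\le o(1)+C\sum_{w<w_*}\big\{n^2bw^{1+2q}\min(1,\delta/w)^2\big\}^{1/2}.$$

The terms with $w\le\delta$ sum to at most $Cn\delta^{1/r_3}$. There are $O(\ell)$ other terms. In these, the expression in braces is a multiple of a power of $w$, so it is bounded by the larger of its values at $\delta$ and $w_*$. Those values are

$$\big(n\delta^{1/r_3}\big)^2\qquad\text{and}\qquad b\delta^2w_*^{-1-2D}\le b\delta^2w_*^{-2-D}.$$

By (18), the distance tends to zero when $B'$ is large.

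Thus $\mathrm{TV}(P_{11},P_{22})\le0.1$. Under one of these two laws, any estimator errs at $s_0$ by at least $|g_2(s_0)-g_1(s_0)|/2=c\delta$ with probability at least $0.45$. Removing the curves outside $\mathcal M(H,D)$ leaves probability at least $0.4$. $\square$

The last lemma combines the operator method for compound Poisson laws (Le Cam, 1960) with the second-moment identity for Gaussian mixtures (see Ingster and Suslina, 2003). Mariucci and Reiß (2018) give related bounds for marginals of Lévy processes.

**Lemma A.5.** *Let $\nu,\nu'$ be finite measures on $\mathbb R^n$ with bounded support and equal mass. Let $Q_\nu$ be the compound Poisson law with jump measure $\nu$, and let $\varphi$ be the standard normal density on $\mathbb R^n$. Then*

$$\mathrm{TV}(\varphi*Q_\nu,\varphi*Q_{\nu'})\le\tfrac12\|\nu'-\nu\|_*,\qquad\text{where}\quad\|\mu\|_*^2=\sum_{k\ge1}\frac1{k!}\sum_{i_1,\dots,i_k}\Big(\int a_{i_1}\cdots a_{i_k}\,\mu(da)\Big)^2.$$

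**Proof.** Put $\mu=\nu'-\nu$. Since $\mu$ has total mass zero, differentiating the exponential series gives $\frac d{dt}Q_{\nu+t\mu}=\mu*Q_{\nu+t\mu}$ for $0\le t\le1$. Convolution with a probability measure contracts $L^1$, so twice the distance is at most $\|\varphi*\mu\|_1$. By the Cauchy–Schwarz inequality,

$$\|\varphi*\mu\|_1^2\le\int\frac{(\varphi*\mu)^2}\varphi=\iint e^{\langle a,a'\rangle}\mu(da)\,\mu(da').$$

Expanding the exponential gives $\|\mu\|_*^2$. $\square$

**Proof of Theorem 3.4.** We construct a member of the class that is almost invariant under a small transformation. Put $H'=(H+\alpha)/2$, $b=n^{-2\alpha/H'}$ and $\delta=b^\beta$. Then $\delta\ge n^{-4\alpha\beta/H}$ and $n^2b\to\infty$.

For a large integer $\Lambda$, let $F(x)=\sum_{j\ge1}\Lambda^{-jH'}\sin(2\pi\Lambda^jx)$. This Weierstrass function has period 1 and vanishes on $\mathbb Z$. It is Hölder of order $H'$, and it oscillates by at least $cz^{H'}$ on every interval of length $z\le1$ (Falconer, 2003, Example 11.3).

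Let $W=[s_0-b,s_0+b]$, and let $g_2$ be the time-one map of the vector field

$$V(t)=c_2\delta\{1-(t-s_0)^2/b^2\}_+^\beta.$$

The Hölder norm of order $\beta$ of $V$ is $O(c_2)$. Differentiating the flow equation and using Gronwall's inequality gives the same bound for $g_2(t)-t$. So for a small $c_2\le1$, we have $g_2\in\mathbb G_\beta$ and $g_2(s_0)-s_0\ge c\delta$. In the interior of $W$, $V(t)$ is of order $\operatorname{dist}(t,\partial W)^\beta$, and $S(t)=\int_{s_0}^tdu/V(u)$ satisfies $S\circ g_2=S+1$.

Choose $t_-<t_+$ in $W$ at which $S$ is an integer, at distances between $n^{-2}$ and $2n^{-2}$ from the two ends of $W$. For a small constant $a>0$, define

$$m(t)=\begin{cases}aF(t-t_-),&t\le t_-,\\ a\delta^{H'}F(S(t)),&t_-\le t\le t_+,\\ aF(t-t_+),&t\ge t_+.\end{cases}$$

This function is continuous. On the middle piece $S'\le Cn^{2\beta}$, so the Hölder constant of order $\alpha$ there is at most $Ca\delta^{H'}n^{2\alpha\beta}=Ca$. Hence Assumption 3(b) holds for small $a$.

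For Assumption 3(a), fix a large integer $R$, and then take $w_0$ small. Any interval of length $w^D\lambda_w$ contains an interval $U$ of length $Rw$ that lies in one of the three pieces, at least $w^D\lambda_w/9$ from the ends of that piece. If this is the middle piece, then $V$ varies by at most a factor 2 on $U$. Because $D\beta\le1$, we then also have

$$V\ge c(w^D\lambda_w)^\beta\ge Rw\quad\text{on }U,$$

so $S(U)$ has length at most 1.

Put $A=a(\delta/\min_UV)^{H'}$ in the middle piece and $A=a$ in the others, so that $A\ge a$. In all cases, $m$ has Hölder constant at most $CA$ of order $H'$ on $U$, and it oscillates there by at least $cA(Rw)^{H'}$. These constants do not depend on $R$.

Cut $U$ into $2R$ cells of length $w/2$. Each value of $m$ is within $CAw^{H'}$ of its cell average. For large $R$, the cell averages therefore range over at least $Aw^{H'}$, and two adjacent ones differ by at least $Aw^{H'}/(2R)$. For small $w_0$, the union of these two cells is an edge of height at least $w^H$. Thus $m\in\mathcal M(H,D)$.

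Finally, $m\circ g_2=m$ outside $W$ and on $[t_-,g_2^{-1}(t_+)]$. The remaining set has measure $O(n^{-2})$, and it contains some $s_j$ with probability $O(1/n)$. The laws of the data under $g_2$ and under the identity are thus within $O(1/n)$ in total variation, while the two transformations differ by at least $c\delta$ at $s_0$. $\square$
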